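# The cost of random effects in a particle filter: sharp thresholds and an EM guarantee for stochastic differential mixed-effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed-effects model defined by a Stochastic Differential Equation (SDE), the simplest particle filter draws the individual parameters once and never moves them. It is regarded as degenerate and is usually replaced by Particle Markov Chain Monte Carlo (PMCMC). We determine its cost. For any state space model with positive weights and data drawn from that model, we first prove that the error of the particle filter equals one explicit functional, up to universal constant factors. No mixing or moment condition is needed. For regular SDE mixed models with $J$ observations and $p$ random effects per individual, the threshold for the number of particles is then $J$ if $p=1$, $J\log J\log\log J$ if $p=2$, and $J^{p/2}$ if $p\ge3$. When the number of particles may vary with time, the threshold for the total cost is $J^2$ if $p\le3$, $(J\log J\log\log J)^2$ if $p=4$, and $J^{p/2}$ if $p\ge5$. Up to three random effects can thus be integrated out at the order of cost of one PMCMC iteration. We deduce a finite-time guarantee, with polynomial cost, for the SAEM algorithm coupled with this filter.

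**Keywords.** Mixed models, Stochastic Differential Equations, Particle filter, Static parameters, Sample size, SAEM algorithm

## 1. Introduction

Longitudinal biological data vary for three reasons: individuals differ, the process fluctuates within each individual, and measurements are noisy. SDE mixed models represent these by random parameters, a Brownian motion and an error model. Their likelihood is rarely explicit. It can be maximized by the Stochastic Approximation EM (SAEM) algorithm of Delyon et al. (1999), provided that the parameters and trajectory of each individual can be simulated given the data.

Donnet and Samson (2011) consider two ways to do this. One is the PMCMC algorithm of Andrieu et al. (2010). The other is a naive Sequential Monte Carlo (SMC) algorithm, in which the random effects are drawn at time zero and then only resampled. They use it as a theoretical device and do not implement it, because resampling destroys the initial draws. The constants in their error bound are at least exponential in the number $J$ of observations. This distrust of static parameters is widely shared (Kantas et al., 2015), and Fearnhead and Künsch (2018) warn that strong dependence may require exponentially many particles.

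Existing theory does not say how many are needed. Bounds linear in $J$ rely on mixing or drift conditions (Cérou et al., 2011; Whiteley, 2013), which a static parameter violates. Golowich et al. (2026) give upper bounds for general targets in terms of $\chi^2$ divergences. These require order $J^2$ particles even when the divergences are bounded, and their lower bounds concern particular instances. For $p$ static parameters, Chopin (2004, Theorem 4) gives the order $J^{p/2}$ for the asymptotic variance of a posterior mean. Compared with the posterior variance $1/J$, this suggests $J^{1+p/2}$ particles, but it concerns the limit of infinitely many particles at fixed $J$. A general necessary and sufficient sample size is known for importance sampling without resampling (Chatterjee and Diaconis, 2018).

We prove such a result for the particle filter, with upper and lower bounds that match up to universal constants. To our knowledge it is the first of this kind. It is precise enough to give the exact order of the cost of the naive SMC algorithm, iterated logarithms included, and to identify an optimal allocation of the particles over time. With this allocation, random effects do not change the order of the cost until there are four of them.

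Section 2 introduces the model and the filter, and Section 3 states the general theorem. Section 4 gives the thresholds for SDE mixed models and two examples. Section 5 treats maximum likelihood estimation and Section 6 discusses the limits of the results. The proofs are in the Appendix.

## 2. SDE mixed model and particle filter

### 2.1. Model and notations

For individuals $i=1,\dots,n$ and times $t_j=j\Delta$, $j=0,\dots,J$, we consider

$$
\begin{aligned}
Y_{ij}&=g(X_{it_j},\varepsilon_{ij}), &\varepsilon_{ij}&\sim_{i.i.d.}\mathcal N(0,\sigma^2),\\
dX_{it}&=a(X_{it},t,\phi_i)\,dt+b(X_{it},t,\phi_i,\gamma)\,dB_{it}, &\phi_i&\sim_{i.i.d.}\Pi .
\end{aligned}\tag{1}
$$

The law $\Pi$ has density $p(\phi;\beta)$ on a set $\Phi\subset\mathbb R^p$, and $\theta=(\beta,\gamma,\sigma)$. Until Section 5 we consider one individual and omit $i$. We write $X_j=X_{t_j}$, $Y=Y_{0:J}$, and $p_\phi(y_{0:j})$ for the density of $Y_{0:j}$ given $\phi$.

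The general theorem holds in a wider setting. Let $Z_0,\dots,Z_J$ be hidden variables in standard Borel spaces. Assume that, given the past, $(Z_j,Y_j)$ has law

$$
w_j(z_{0:j},y_{0:j})\;q_j(dz_j\mid z_{0:j-1},y_{0:j})\;dy_j .\tag{2}
$$

Here $q_j$ is a probability kernel (the proposal), $w_j>0$ is the weight, and $dy_j$ is a $\sigma$-finite measure. No Markov property is assumed. We omit the argument $y$, and denote by $\pi$ the law of $Z_{0:J}$ given $Y$.

In model (1), we take $Z_0=(\phi,X_0)$ and $Z_j=X_j$ for $j\ge1$, and $q_0$ draws $\phi$ from $\Pi$. The *prior proposal* takes for $q_j$ the transition of the SDE, so that $w_j=p(y_j\mid X_j;\sigma)$.

### 2.2. SMC algorithm and its error

Fix deterministic integers $K_0,\dots,K_J\ge1$. The cost of a run is $N=\sum_jK_j$.

**Algorithm 1 (SMC algorithm).**

- *Time $0$:* draw $\xi_0^1,\dots,\xi_0^{K_0}$ independently from $q_0$.
- *Time $j\ge1$:* independently for $k=1,\dots,K_j$, draw a path from $\Psi_{j-1}$ and extend it with $q_j$, to obtain a path $\xi_j^k$.
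- *At each time $j\ge 0$:* set

$$
W_j^k=\frac{w_j(\xi_j^k)}{\sum_lw_j(\xi_j^l)},\qquad \Psi_j=\sum_kW_j^k\delta_{\xi_j^k},\qquad \widehat p_j=\prod_{i=0}^j\frac1{K_i}\sum_kw_i(\xi_i^k).
$$

For model (1) and constant $K_j$, this is the naive SMC algorithm of Donnet and Samson (2011).

Call *family $a$* the descendants of the initial particle $a$, and let $m_a$ be its total weight at time $J$. Set

$$
R=\frac{\widehat p_J}{p(Y)},\qquad H=\sum_am_a^2,\qquad \mathcal E=E(\sqrt R-1)^2+EH .
$$

The expectation is over the particles and over data drawn from (2). The first term of $\mathcal E$ is the error on the likelihood. The second measures degeneracy: in model (1), $1/H$ is the effective number of surviving values of $\phi$.

**Proposition 1.** *Let $d(Y)=E[RH\mid Y]$ and $d=E[RH]$. Then $d/2\le\mathcal E\le5d$. For every function $f$ of $(Z_{0:J},Y)$ with values in $[0,1]$,*

$$
|E[\Psi_Jf\mid Y]-\pi f|\le4d(Y),\qquad E[(\Psi_Jf-\pi f)^2\mid Y]\le12\,d(Y).
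$$

*Conversely, in model (1), $EH\le4\sup_fE(\Psi_Jf-\pi f)^2$, where $f$ ranges over the functions of $\phi$ with values in $[0,1]$.*

Thus, in a mixed model, $\mathcal E$ is small exactly when the filter estimates both the likelihood and the posterior expectations well.

## 3. General state space model: required number of particles

Let $h_j(z_{0:j})=p(Y_{j+1:J}\mid z_{0:j},Y_{0:j})$, with $h_J=1$. Define

$$
U_j(z_{0:j})=\frac{w_j(z_{0:j})\,h_j(z_{0:j})}{p(Y_{j:J}\mid Y_{0:j-1})},\qquad T=\sum_{j=0}^J\frac{U_j(Z_{0:j})}{K_j}.
$$

The function $U_j$ is the density of the law of $Z_{0:j}$ given all the data, with respect to the law from which an exact filter would propose at time $j$. The variable $T$ is evaluated along the true hidden path and involves no particles.

**Theorem 1.** *There is a numerical constant $C$ such that, for every model (2), every $J$ and all $K_0,\dots,K_J$,*

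$$
C^{-1}\,E\min(1,T)\;\le\;\mathcal E\;\le\;C\,E\min(1,T).
$$

*In particular, along any sequence of models, horizons and particle numbers, $\mathcal E\to0$ if and only if $T\to0$ in probability. If $T\to\infty$ in probability, then $E[R(1-H)]\to0$.*

Theorem 1 is proved in Appendix 7.2. Its last conclusion is complete failure: either the likelihood is underestimated by an unbounded factor, or one family carries almost all the weight.

The proof uses two martingales. The first is classical and is conditional on all the data (Del Moral, 2004). The second reveals the observations one at a time, and is a martingale because the data follow the model. It replaces the mixing assumptions.

**Remark 1.** The quantities $E[U_j\mid Y]-1$ are the terms of the usual asymptotic variance of $R$, so it is tempting to use $ET$ as a guide. This can give the wrong power of $J$. If $Y_j=\phi+\varepsilon_j$ with standard Gaussian vectors in $\mathbb R^p$, then $EU_j=\{(J+2)/(j+1)\}^p$. For $p\ge3$, the condition $ET\to0$ asks for $K\gg J^p$, whereas Theorem 2 shows that $K\gg J^{p/2}$ suffices.

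## 4. SDE mixed model: cost of the random effects

### 4.1. Assumptions and thresholds

Let $V_j=w_jh_j/p_\phi(Y_{j:J}\mid Y_{0:j-1})$, evaluated along the true path. This is $U_j$ for the model in which $\phi$ is known. We make the following assumptions, with constants independent of $j$, $J$ and $\phi,\phi'\in\Phi$.

**(H0)** The density of $\Pi$ is bounded and almost everywhere continuous.

**(H1)** $E[V_j\mid\phi,Y_{0:j-1}]\le C$.

**(H2)** For each integer $k\ge2$ there are $C_k$ and $\delta_k\in(0,1]$ such that, for $|\phi-\phi'|\le\delta_k$,

$$\int p_{\phi'}^k\,p_\phi^{1-k}\,dy_{0:j}\le\exp\{C_k(j+1)|\phi-\phi'|^2\}.$$

**(H3)** For some $c>0$, $\displaystyle\int\sqrt{p_\phi\,p_{\phi'}}\,dy_{0:j}\le C\exp\{-cj|\phi-\phi'|^2\}$.

Assumption (H1) says that, when $\phi$ is known, the future carries a bounded amount of information on the current state. Assumptions (H2) and (H3) are regularity conditions of the type used by Ibragimov and Has'minskii (1981), under which $\phi$ is learned at rate $j^{-1/2}$. They are checked on two examples below.

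For $J\ge16$, define

$$
K_J^*=\begin{cases}J&p=1,\\ J\log J\log\log J&p=2,\\ J^{p/2}&p\ge3,\end{cases}
\qquad
N_J^*=\begin{cases}J^2&p\le3,\\ (J\log J\log\log J)^2&p=4,\\ J^{p/2}&p\ge5.\end{cases}
$$

**Theorem 2.** *Assume (H0–H3) and let $J\to\infty$.*

*(a) If $K_j=K$ for all $j$, then $\mathcal E\to0$ if and only if $K/K_J^*\to\infty$. If $K/K_J^*\to0$, then $E[R(1-H)]\to0$.*

*(b) For any allocation $(K_j)$, the convergence $\mathcal E\to0$ requires $N/N_J^*\to\infty$, and $N/N_J^*\to0$ implies $E[R(1-H)]\to0$. Conversely, $N/N_J^*\to\infty$ implies $\mathcal E\to0$ for the allocation*

$$K_j=\lceil\lambda\,(j+1)^{-p/4}\rceil,\qquad\lambda>0.\tag{3}$$

*(c) Suppose also that $\Phi$ is compact and convex, and that the density of $\Pi$ is bounded away from zero on $\Phi$. For every $s\in(0,1)$ and $J\ge16$, we have $\mathcal E\le C_s(K_J^*/K)^s$ in case (a), and $\mathcal E\le C_s(N_J^*/N)^s$ under (3). The constant depends on $\Pi$ only through $\Phi$ and the two bounds on its density.*

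Theorem 2 is proved in Appendix 7.3. Informally, $U_j$ is of order $(J/j)^{p/2}$, the ratio of the volumes of the posterior distributions of $\phi$ at times $j$ and $J$. In the critical dimensions, all dyadic time scales contribute equally. Each contribution has a heavy tail, and this produces the iterated logarithm. Allocation (3) takes $K_j$ proportional to the square root of the typical $U_j$. The square-root rule is known for minimizing asymptotic variances (Lee and Whiteley, 2018).

**Remark 2.** PMCMC is usually tuned so that the variance of the log-likelihood estimate is of order one (Doucet et al., 2015). This takes order $J$ particles, hence order $J^2$ transitions *per iteration*. For $p\le3$, one run of Algorithm 1 with allocation (3) and cost $O(J^2)$ gives the marginal likelihood and the posterior expectations of an individual to any fixed accuracy. For $p\ge4$, no allocation achieves this.

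### 4.2. Example 1: Ornstein–Uhlenbeck process

We take the first example of Donnet and Samson (2011), with the prior proposal:

$$
Y_j=X_j+\varepsilon_j,\qquad dX_t=-(X_t/\tau-\kappa)\,dt+\gamma\,dB_t,\qquad X_0=0 .
$$

Here $\gamma,\sigma>0$, and $\phi=(\log\tau,\kappa)$ lies in a compact set and satisfies (H0). Given $\phi$, $(X_j)$ is a uniformly stable Gaussian autoregression.

We use two standard facts on Gaussian vectors $G\in\mathbb R^j$ whose coordinate means and covariance operator norm are bounded. First, $Ee^{\epsilon|G|^2}\le e^{C\epsilon j}$ for small $\epsilon>0$. Second, the averages of the $G_i$ and of the $G_i^2$ deviate from their means by more than $t$ with probability at most $Ce^{-cj\min(t,t^2)}$.

*Assumption (H1).* We have $V_0=1$. For $j\ge1$, the pair $(X_j,Y_{j:J})$ is Gaussian given $(\phi,Y_{0:j-1})$, and $V_j$ is the ratio of its density to the product of its marginals. A Gaussian integral gives

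$$E[V_j\mid\phi,Y_{0:j-1}]=\frac{\operatorname{Var}(X_j\mid\phi,Y_{0:j-1})}{\operatorname{Var}(X_j\mid\phi,Y)} .$$

The numerator is at most $\gamma^2\tau/2$. The denominator is at least the variance of $X_j$ given $\phi$, $Y$ and all the other states, which is bounded away from zero.

*Assumption (H2).* By Jensen's inequality, it suffices to prove it for the law of $X_{1:j}$. Let $P_\phi(x,x')$ be the transition density and $u=\phi'-\phi$. For small $u$, the function $P_{\phi'}^kP_\phi^{1-k}(x,\cdot)$ has mass at most $\exp\{C|u|^2(1+x^2)\}$. After normalization it is again a uniformly stable Gaussian autoregressive kernel. The integral in (H2) is therefore at most the mean of $\exp\{C|u|^2\sum_{i<j}(1+X_i^2)\}$ under this kernel, and the first Gaussian fact concludes.

*Assumption (H3).* Let $\widehat F_j$ be the average of $(Y_i,Y_i^2)$ over $i\le j$. Its mean is within $C/j$ of

$$F(\phi)=(\tau\kappa,\ \tau^2\kappa^2+\gamma^2\tau/2+\sigma^2),$$

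and $|F(\phi)-F(\phi')|\ge c|\phi-\phi'|$. With $A=\{|\widehat F_j-F(\phi)|>|F(\phi)-F(\phi')|/2\}$, the Cauchy–Schwarz inequality gives

$$
\int\sqrt{p_\phi p_{\phi'}}\le P(A\mid\phi)^{1/2}+P(A^c\mid\phi')^{1/2}.\tag{4}
$$

The second Gaussian fact yields (H3) when $j|\phi-\phi'|^2$ is large, and (H3) is trivial otherwise.

The threshold for this model is therefore $J\log J\log\log J$ particles, or $J^2$ transitions under (3). If only $\kappa$ is random, it is $J$ particles.

### 4.3. Example 2: nonlinear phase diffusion

Let $X$ solve a time-homogeneous SDE on the circle, with smooth coefficients, $b>0$, and an initial law that does not depend on $\phi$. Let $\Phi$ be compact and convex, of any dimension $p$. We observe $Y_j=g_0(X_j)+\varepsilon_j$ with $g_0$ bounded, and use the prior proposal.

For identifiability, assume that some bounded vector function of finitely many consecutive observations has a stationary mean $F(\phi)$ with $|F(\phi)-F(\phi')|\ge c|\phi-\phi'|$.

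By ellipticity and compactness, the transition density is bounded above and away from zero, and is Lipschitz in $\phi$. Hence $\sup h_j/\inf h_j\le C$, so that $V_j\le Ce^{C|Y_j|}$, which gives (H1). Also $\int P_{\phi'}^kP_\phi^{1-k}dx'\le1+C_k|\phi-\phi'|^2$, which gives (H2).

Finally, consecutive blocks of $(X_j,Y_j)$ form a chain that satisfies Doeblin's condition uniformly in $\phi$. For such a chain, an average of $j$ bounded terms deviates from its stationary mean by more than $t$ with probability at most $Ce^{-cjt^2}$ (Glynn and Ormoneit, 2002). Then (4) gives (H3).

## 5. Maximum likelihood estimation

We return to $n\ge2$ individuals, with data $\mathbf y$ drawn under $\theta_0$. An estimation algorithm runs the filter at other values of $\theta$, where the data do not follow the model. For the likelihood itself, this causes no difficulty.

**Corollary 1.** *Let $\widehat p(\mathbf y;\theta)$ be the product of the estimates from $n$ independent runs at $\theta$, one per individual. Let $\mathcal E(\theta)$ be the error $\mathcal E$ in the model with parameter $\theta$. For all $\theta$ and $\theta_0$,*

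$$
E_{\theta_0}\frac{|\widehat p(\mathbf y;\theta)-p(\mathbf y;\theta)|}{p(\mathbf y;\theta_0)}\le2\sqrt{n\,\mathcal E(\theta)} .
$$

Since the maximized likelihood is at least $p(\mathbf y;\theta_0)$, this controls each point of the normalized likelihood surface in $(\beta,\gamma,\sigma)$.

For SAEM we need more, because its iterates depend on the data. We estimate the population parameter $\beta$ under the following assumption.

**(M)** The parameters $\gamma,\sigma$ are known, $\Phi$ is compact and convex, and $p(\phi;\beta)=\exp\{\langle\beta,S(\phi)\rangle-\psi(\beta)\}$ on $\Phi$, for $\beta\in\mathbb R^q$. The statistic $S$ is bounded, almost everywhere continuous, and has a nonsingular covariance.

**Algorithm 2 (SAEM-SMC algorithm).** Start from $s_0=\nabla\psi(\widehat\beta_0)$. At iteration $m\ge1$:

- *S-step:* for each $i$, run Algorithm 1 at $\widehat\beta_{m-1}$ with the prior proposal and allocation (3), and draw $\phi_i^{(m)}$ from $\Psi_J$.
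- *SA-step:* set $s_m=s_{m-1}+\alpha_m\{n^{-1}\sum_iS(\phi_i^{(m)})-s_{m-1}\}$.
- *M-step:* set $\widehat\beta_m=(\nabla\psi)^{-1}(s_m)$.

Let $\ell(\beta)=n^{-1}\log p(\mathbf y;\beta)$. As is usual for SAEM, we localize. Fix a compact convex subset $\mathcal S$ of the open set $\nabla\psi(\mathbb R^q)$ containing $s_0$, and let $\nu$ be the first $m$ with $s_m\notin\mathcal S$.

**Theorem 3.** *Assume (M) and (H1–H3), and let $s\in(0,1)$. There are $C,\alpha_0>0$, independent of $n$, $J$ and $N$, with the following property. With probability at least $1-1/n$ over the data, for every $M$ and all deterministic steps $0<\alpha_m\le\alpha_0$,*

$$
\sum_{m=1}^M\alpha_m\,E\big[|\nabla\ell(\widehat\beta_{m-1})|^2\mathbf 1_{m\le\nu}\mid\mathbf y\big]\le C\Big(1+\frac1n\sum_{m=1}^M\alpha_m^2+\epsilon^2\sum_{m=1}^M\alpha_m\Big),
$$

*where $\epsilon=(N_J^*/N)^s+\log(nN)/n$.*

Corollary 1 and Theorem 3 are proved in Appendix 7.4. Take $N\asymp N_J^*\,n^{1/2+\delta}$ with $\delta>0$, suppose $\log J=o(\sqrt n)$, and choose $s$ close to one. Then $\epsilon=o(n^{-1/2})$, so the error that the filter causes in the exact score is below the statistical error. The number of particles does not need to grow along the iterations.

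## 6. Discussion

The degeneracy caused by random effects has a polynomial price, and Theorem 2 gives its exact order. For $p\ge3$, a filter of constant size loses the useful values of $\phi$ mainly during the first observations. Spending more particles there brings the cost back to $J^2$ for $p=3$, and saves a factor $J$ for $p\ge5$.

We have counted exact transitions of the SDE. For uniformly elliptic diffusions with bounded smooth coefficients, these can be simulated at finite expected cost (Blanchet et al., 2026). With the prior proposal, one may instead use an Euler scheme whose transitions are within total variation $\delta$ of the exact ones. By coupling, this changes the law of a run by at most $N\delta$, and adds $N\delta$ to $\epsilon$ in Theorem 3.

The results have several limits. Theorem 1 averages over data drawn from the model and concerns multinomial resampling. Resampling at deterministic times is covered by grouping steps, but adaptive and systematic resampling are not. The constants in Theorem 2 depend on the model and may be large when $\sigma$ is small, and we report no numerical comparison with PMCMC. When the information on $\phi$ does not grow linearly, (H3) fails and the order of $T$ must be computed anew. Finally, Theorem 3 concerns stationary points in $\beta$, with $\gamma$ and $\sigma$ fixed.

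## References

Andrieu, C., A. Doucet, and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B 72*, 269–342.

Blanchet, J., J. Jin, and H. Liu (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

Cérou, F., P. Del Moral, and A. Guyader (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist. 47*, 629–649.

Chan, H. P. and T. L. Lai (2013). A general theory of particle filters in hidden Markov models and some applications. *Ann. Statist. 41*, 2877–2904.

Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab. 28*, 1099–1135.

Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist. 32*, 2385–2411.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

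Delyon, B., M. Lavielle, and E. Moulines (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist. 27*, 94–128.

Donnet, S. and A. Samson (2011). EM algorithm coupled with particle filter for maximum likelihood parameter estimation of stochastic differential mixed-effects models. Preprint.

Doucet, A., M. Pitt, G. Deligiannidis, and R. Kohn (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika 102*, 295–313.

Fearnhead, P. and H. Künsch (2018). Particle filters and data assimilation. *Annu. Rev. Stat. Appl. 5*, 421–449.

Glynn, P. and D. Ormoneit (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett. 56*, 143–146.

Golowich, N., F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster, and A. Krishnamurthy (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

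Ibragimov, I. and R. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kantas, N., A. Doucet, S. Singh, J. Maciejowski, and N. Chopin (2015). On particle methods for parameter estimation in state-space models. *Statist. Sci. 30*, 328–351.

Karimi, B., B. Miasojedow, E. Moulines, and H.-T. Wai (2019). Non-asymptotic analysis of biased stochastic approximation scheme. *Proc. Conference on Learning Theory*.

Lee, A. and N. Whiteley (2018). Variance estimation in the particle filter. *Biometrika 105*, 609–625.

Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab. 23*, 2500–2537.

## 7. Appendix

### 7.1. Two martingales and proof of Proposition 1

Let $\mathcal F_j$ be generated by $Y_{0:J}$ and the particle system up to time $j$, including its genealogy, with $\mathcal F_{-1}=\sigma(Y)$. Define $\mathcal G_j$ in the same way with $Y_{0:j}$ in place of $Y_{0:J}$. Set $R_j=\widehat p_j/p(Y_{0:j})$ and $R_{-1}=1$. Give particle $k$ the mass

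$$
x_j^k=\frac{R_{j-1}U_j(\xi_j^k)}{K_j}=R_jW_j^k\,\frac{h_j(\xi_j^k)}{p(Y_{j+1:J}\mid Y_{0:j})}.
$$

For a bounded or nonnegative $f$, put $f_j=E[f\mid Z_{0:j},Y]$ and

$$F_j^a(f)=\sum_{k\in\text{family }a}x_j^k\,f_j(\xi_j^k).$$

Write $F_j^a=F_j^a(1)$ and $M_j=\sum_aF_j^a$. Then $F_J^a=Rm_a$ and $M_J=R$. We use four facts.

**(i)** Given $\mathcal F_{j-1}$, the new particles, with their parents, are i.i.d. Bayes' formula gives $\int w_jh_jf_j\,dq_j=h_{j-1}f_{j-1}$. So the sum of $x_j^lf_j(\xi_j^l)$ over the children $l$ of particle $k$ has conditional mean $x_{j-1}^kf_{j-1}(\xi_{j-1}^k)$. Hence $F_j^a(f)$ is an $\mathcal F$-martingale, and $E[\sum_aF_j^a(f)\mid Y]=\pi f$.

**(ii)** No particle belongs to two families. The conditional mean of $\sum_{a\ne b}F_j^a(f)F_j^b(f')$ is therefore its previous value times $1-1/K_j$, and

$$
E\Big[\sum_{a\ne b}F_J^a(f)F_J^b(f')\,\Big|\,Y\Big]=\pi f\;\pi f'\,\prod_{j=0}^J(1-1/K_j).\tag{5}
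$$

This identity is in Lee and Whiteley (2018). The decomposition into families is used by Chan and Lai (2013).

**(iii)** Given $\mathcal G_j$, the future observations have density $p(\cdot\mid Y_{0:j})$, and $h_j$ integrates to one in $y_{j+1:J}$. Thus $E[x_j^k\mid\mathcal G_j]=R_jW_j^k$. Let $G_j^a$ be $R_j$ times the weight of family $a$ at time $j$. Then

$$G_j^a=E[F_j^a\mid\mathcal G_j]=E[F_J^a\mid\mathcal G_j],$$

so $G_j^a$ and $R_j$ are $\mathcal G$-martingales.

**(iv)** Pick a final particle with probabilities $W_J^k$, and multiply the resulting law by $R$. This defines a probability $Q$, the extended target of Andrieu et al. (2010). By (i), under $Q$ the picked path and the data have the law of $(Z_{0:J},Y)$. If $k_j$ is the index of the time-$j$ ancestor of the picked particle, then

$$E_Q[A^{k_j}]=E\sum_kx_j^kA^k$$

for all nonnegative $\mathcal F_j$-measurable $A^k$.

*Proof of Proposition 1.* We first work given $Y$. By (5), $E[R^2(1-H)]\le1$, while $E[R(1-H)]=1-d(Y)$. With $D=(1-H)(R-1)^2$, expanding the square gives $EH+ED\le2d(Y)$. Since $(\sqrt R-1)^2\le D+H(R+1)$,

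$$E[(\sqrt R-1)^2\mid Y]\le3d(Y).\tag{6}$$

Thus $\mathcal E\le5d$. The inequality $RH\le2H+2(\sqrt R-1)^2$ gives $d\le2\mathcal E$.

Let $e_a$ be the contribution of family $a$ to $e=\Psi_J(f-\pi f)$, so that $|e_a|\le m_a$. Put $e'=\sum_{a\ne b}e_am_b$ and $e''=\sum_{a\ne b}e_ae_b$. Then

$$|e'|,|e''|\le1-H,\qquad|e-e'|\le H,\qquad0\le e^2-e''\le H .$$

By (i) and (5), $E[Re]=E[R^2e']=E[R^2e'']=0$. The identity

$$e=(e-e')+(R-1)^2e'+2R(e'-e)+2Re-R^2e'$$

gives $|Ee|\le EH+ED+2d(Y)\le4d(Y)$.

Next, $e^2\le H+e''_+\le H+2R^2e''_++2D$. Since $e''_-\le\min(H,1-H)$, we have $E[R^2e''_+]=E[R^2e''_-]\le2EH+2ED$. Hence $Ee^2\le5EH+6ED\le12d(Y)$.

For the converse, partition $\mathbb R^p$ into equal cubes $A$, and give $f$ independent fair values in $\{0,1\}$ on the cubes. The average over $f$ of $E(\Psi_Jf-\pi f)^2$ is $\frac14E\sum_A\{\Psi_J(\phi\in A)-\pi(\phi\in A)\}^2$. The initial values of $\phi$ are distinct and its posterior has no atom. So this tends to $EH/4$ as the cubes shrink, by dominated convergence. ∎

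### 7.2. Proof of Theorem 1

Put $t=E\min(1,T)$. By Proposition 1, it suffices to compare $t$ with $d$. The function $(\sqrt x-1)^2$ is convex, and

$$x\le12(\sqrt x-1)^2\quad\text{for }x\ge0,\ x\notin[1/2,2].\tag{7}$$

**Step 1: upper bound.** Take $f=\mathbf 1_{T\le1}$, and set $\bar F_j^a=F_j^a(f)$, $\bar M_j=\sum_a\bar F_j^a$ and $\bar M_{-1}=\pi f$. Let $\tau$ be the first $j$ with $R_j>2$, or $J$ if there is none. It is a stopping time for both filtrations.

By conditional independence, both $\operatorname{Var}(\bar M_j\mid\mathcal F_{j-1})$ and $\sum_a\operatorname{Var}(\bar F_j^a\mid\mathcal F_{j-1})$ are at most the conditional mean of $\sum_k\{x_j^kf_j(\xi_j^k)\}^2$. For $j=0$, this last sum equals $\sum_a(\bar F_0^a)^2$. On $\{\tau\ge j\}$ we have $R_{j-1}\le2$, so the sum is at most

$$\frac2{K_j}\sum_kx_j^k\,(U_jf_j)(\xi_j^k).$$

By (i), this has mean $2E[U_j/K_j;\,T\le1]$. Summing over $j$ gives

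$$E(\bar M_\tau-\bar M_{-1})^2\le2t,\qquad E\sum_a(\bar F_\tau^a)^2\le2t .$$

The variables $M_\tau-\bar M_\tau$ and $1-\bar M_{-1}$ are nonnegative with mean $P(T>1)\le t$. So $M_\tau-1=u+v$ with $Eu^2\le2t$ and $E|v|\le2t$. Now

$$(\sqrt{M_\tau}-1)^2\le\min\{(u+v)^2,|u+v|\}\le4u^2+2|v| .$$

By (iii), $R_\tau=E[M_\tau\mid\mathcal G_\tau]$. Jensen's inequality gives $E(\sqrt{R_\tau}-1)^2\le12t$.

Let $A=\{1/2\le R_\tau\le2\}$. By (7), $E[R;A^c]=E[R_\tau;A^c]\le144t$. On $A$ we have $\tau=J$ and

$$RH=\frac1R\sum_a(F_J^a)^2\le4\sum_a(\bar F_J^a)^2+2(M_J-\bar M_J).$$

Therefore $d\le154\,t$.

**Step 2: a stopped lower bound.** Fix $\eta\in(0,1/2]$. Let $\rho_1$ be the first time that $M_j>1/\eta$, $\rho_2$ the first time that $R_j<\eta$, and $\rho_3$ the first time that some family has weight above $1-\eta$. Each is infinite if there is no such time. Put $\rho=\min(\rho_1,\rho_2,\rho_3)$. We claim that, with $T$ evaluated along the picked path,

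$$E_Q[T;\,\rho>J]\le C_\eta\,E\min(R^2H,R),\tag{8}$$

where $C_\eta$ depends only on $\eta$.

Let $\chi(x)=e^{-x}-1+x$ and $\omega(x)=\chi(x)/x$. The function $\chi$ is convex and $\chi(x)\le\min(x^2,x)$. The function $\omega$ is strictly increasing, $\omega(x)\sim x/2$ at zero, and $\omega(x)\ge x/3$ on $(0,1]$.

Fix $j\ge1$ and a family $a$ alive at time $j-1$. Condition on $\mathcal F_{j-1}$, on the event $\{\rho\ge j\}$. Then $\eta F_j^a$ is a sum of $K_j$ independent copies of a variable $\zeta\ge0$. Its mean $\mu$ satisfies $K_j\mu=\eta F_{j-1}^a\le1$. By convexity of $x\mapsto x^{K_j}$,

$$
E\chi(\eta F_j^a)-\chi(\eta F_{j-1}^a)=(Ee^{-\zeta})^{K_j}-(e^{-\mu})^{K_j}\ge\frac{K_j}e\{E\chi(\zeta)-\chi(\mu)\}.
$$

Since $P(\zeta\ne0)\le1-\eta$, Jensen's inequality gives $E\chi(\zeta)\ge\mu\,\omega(\mu/(1-\eta))$. The ratio $\omega(\mu)/\omega(\mu/(1-\eta))$ is continuous and less than one on $(0,1]$, and tends to $1-\eta$ at zero. Its supremum is thus less than one. The increment above is therefore at least $c_\eta K_jE\chi(\zeta)$, for some $c_\eta\in(0,1]$.

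Outside $\{\rho\ge j\}$ the increment is nonnegative, by convexity. At time zero, $\sum_a\chi(\eta F_0^a)=\sum_k\chi(\eta x_0^k)$. Summing over $a$ and $j$ and using (iv), we obtain

$$
E\sum_a\chi(\eta F_J^a)\ge c_\eta\sum_{j=0}^JE\Big[\mathbf 1_{\rho\ge j}\sum_k\chi(\eta x_j^k)\Big]=c_\eta\,\eta\;E_Q\sum_{j=0}^J\mathbf 1_{\rho\ge j}\,\omega(\eta x_j^{k_j}).
$$

On $\{\rho>J\}$ we have $\eta^2U_j/K_j\le\eta x_j^{k_j}\le\eta M_j\le1$ along the picked path. The last sum is then at least $\eta^2T/3$. Since $\sum_a\chi(\eta F_J^a)\le\min(R^2H,R)$, this proves (8).

**Step 3: lower bound.** The function $\Gamma(x)=\sum_ax_a^2/\sum_ax_a$ is convex on nonzero nonnegative vectors, and $\Gamma(F_J)=\Gamma(G_J)=RH$. Take $\eta=1/2$. Optional stopping, (7) and (6) give

$$
Q(\rho_1\le J)=E[M_{\rho_1};\rho_1\le J]\le36d,\qquad Q(\rho_2\le J)=E[R_{\rho_2};\rho_2\le J]\le36d .
$$

In the same way, $Q(\rho_3\le J)=E[R_{\rho_3};\rho_3\le J]\le4E\,\Gamma(G_{\rho_3\wedge J})\le4d$. Moreover,

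$$E\min(R^2H,R)\le2d+E[R;R>2]\le38d.$$

By (iv) and (8),

$$t=E_Q\min(1,T)\le Q(\rho\le J)+E_Q[T;\rho>J]\le(76+38C_{1/2})\,d .$$

**Step 4: complete failure.** Let $\eta\in(0,1/2]$ be arbitrary. The processes $M_j-\Gamma(F_j)$ and $R_j-\Gamma(G_j)$ are nonnegative supermartingales, for $\mathcal F$ and $\mathcal G$ respectively. Both end at $R(1-H)$.

At time $\rho_1$, the first is at most $\eta\sum_{a\ne b}F_{\rho_1}^aF_{\rho_1}^b$. By (ii) and optional stopping, this has mean at most $\eta$ on $\{\rho_1\le J\}$. The second is at most $\eta$ at time $\rho_2$, and at most $2\eta R_{\rho_3}$ at time $\rho_3$. Hence $E[R(1-H);\rho\le J]\le4\eta$. By (8), for every $x>0$,

$$E[R(1-H)]\le4\eta+Q(\rho>J)\le4\eta+P(T\le x)+C_\eta/x .$$

If $T\to\infty$ in probability, take the upper limit along the sequence, then let $x\to\infty$ and $\eta\to0$. ∎

### 7.3. Proof of Theorem 2

Write $E_\phi$ for expectation given $\phi$, and $\mathcal H_j=\sigma(\phi,Y_{0:j})$. Define the $\mathcal H$-martingales

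$$
\Lambda_j(\phi')=\frac{p_{\phi'}(Y_{0:j})}{p_\phi(Y_{0:j})},\qquad L_j(A)=\int_A\Lambda_j\,d\Pi,\qquad L_j=L_j(\Phi),
$$

with $L_{-1}=1$. Since $L_j=p(Y_{0:j})/p_\phi(Y_{0:j})$, we have $U_j=V_jL_{j-1}/L_J$, and

$$T=\frac1{L_J}\sum_{j=0}^J\frac{V_jL_{j-1}}{K_j}.\tag{9}$$

By (H0), for $\Pi$-almost every $\phi$ the density of $\Pi$ is bounded away from zero near $\phi$. We consider only such $\phi$.

**Step 1: size of $L_j$.** For $s\in(0,1)$, $j\ge1$ and $x\ge0$, we claim that

$$E_\phi\,L_j\big(\{\phi':|\phi'-\phi|\ge x/\sqrt j\}\big)^s\le Cj^{-ps/2}e^{-cx^2},\tag{10}$$

with constants depending on $s$.

Cut the set in (10), intersected with $\Phi$, by a grid of cubes of diameter $\delta_2/\sqrt j$. In each piece $A$ of positive mass choose a point $\phi_A$, and put $\bar p=\Pi(A)^{-1}\int_Ap_{\phi'}\,\Pi(d\phi')$. By Jensen's inequality and (H2), $\int\bar p^{\,2}/p_{\phi_A}\le C$. With $s'=(2-2s)/(2-s)$, Hölder's inequality gives

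$$
\int\bar p^{\,s}p_\phi^{1-s}\le C\Big(\int p_\phi^{s'}p_{\phi_A}^{1-s'}\Big)^{1-s/2}\le Ce^{-cj|\phi_A-\phi|^2}.
$$

The last step uses (H3), and the fact that the inner integral is log-convex in $s'$ and equals one at $s'=0$ and $s'=1$. Since $\Pi(A)\le Cj^{-p/2}$, we get

$$E_\phi L_j(A)^s\le Cj^{-ps/2}e^{-cj|\phi_A-\phi|^2}.$$

Summing over $A$ proves (10), because $u\mapsto u^s$ is subadditive.

In the other direction, let $k\ge1$ be an integer and let $A$ be the ball of radius $\delta_{k+1}/\sqrt J$ around $\phi$. Jensen's inequality and (H2) give

$$
E_\phi L_J^{-k}\le\Pi(A)^{-k-1}\int_AE_\phi\Lambda_J^{-k}\,d\Pi\le C\,\Pi(A)^{-k}\le C(\phi)\,J^{kp/2}.\tag{11}
$$

Under the assumptions of (c), $C(\phi)$ is bounded.

**Step 2: upper bounds.** Suppose $K_j\ge\lambda(j+1)^{-a}$, where $a=0$ or $a=p/4$. Put

$$b=1+a-p/2,\qquad \Sigma=\sum_{j=0}^J(j+1)^aV_jL_{j-1},$$

so that $\lambda T\le\Sigma/L_J$. The terms $j=0,1$ of $\Sigma$ have bounded mean. Group the others into the blocks $2^k\le j-1<2^{k+1}$. In block $k$, write $L_{j-1}=L_{j-1}(A_k^c)+L_{j-1}(A_k)$, where $A_k=\{|\phi'-\phi|\ge x2^{-k/2}\}$.

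By (H1), the first part of the block has mean at most $Cx^p2^{kb}$. Given $\mathcal H_{2^k}$, the second part has mean at most $C2^{k(1+a)}L_{2^k}(A_k)$. By Jensen's inequality and (10), its $s$-th moment is at most $C2^{kbs}e^{-cx^2}$.

Take $x=0$ if $b\ne0$, and $x^2=c^{-1}\log\log J$ if $b=0$. Summing over the blocks gives

$$
E_\phi\Sigma^s\le CD_J^s,\qquad D_J=\begin{cases}J^b&b>0,\\ \log J\,(\log\log J)^{p/2}&b=0,\\ 1&b<0.\end{cases}
$$

This holds for every $s<1$, and (11) holds for every $k$. Hölder's inequality therefore yields, for every $s<1$,

$$E_\phi T^s\le C(\phi)\,(J^{p/2}D_J/\lambda)^s .$$

For $a=0$ and $\lambda=K$, we have $J^{p/2}D_J=K_J^*$. For $a=p/4$, we have

$$J^{p/2}D_J\sum_{j\le J}(j+1)^{-p/4}\asymp N_J^*.$$

Under (3), $\lambda\sum_{j\le J}(j+1)^{-p/4}\ge N/2$ whenever $N\ge2(J+1)$. For smaller $N$ the bound in (c) is trivial, as $\mathcal E\le3$.

Since $\min(1,T)\le T^s$, Theorem 1 gives (c). With dominated convergence in $\phi$, it also gives the sufficiency in (a) and (b).

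**Step 3: lower bounds outside the critical dimensions.** Write $A_J\gtrsim_PB_J$ when $B_J/A_J$ is bounded in probability. By Theorem 1, it remains to prove $T\gtrsim_PK_J^*/K$ in case (a), and $T\gtrsim_PN_J^*/N$ for every allocation.

Since $U_j$ is the density of a posterior law with respect to a probability, $E[1/U_j\mid Y]\le1$. Likewise $E[1/V_j\mid\phi,Y]\le1$. For positive $c_j$, the Cauchy–Schwarz inequality gives

$$\sum_j c_jU_j\ge\Big(\sum_j c_j\Big)^2\Big/\sum_j\frac{c_j}{U_j}.$$

If the $c_j$ are functions of $Y$, Markov's inequality then gives $\sum c_jU_j\gtrsim_P\sum c_j$. The same holds for $V_j$, with functions of $(\phi,Y)$. By (10), $1/L_J\gtrsim_PJ^{p/2}$. With (9), we obtain

$$
T\gtrsim_P\sum_{j=0}^J\frac1{K_j},\qquad T\gtrsim_PJ^{p/2}\sum_{j=0}^J\frac{L_{j-1}}{K_j}.\tag{12}
$$

The first sum is $(J+1)/K$ in case (a), and is always at least $J^2/N$. This settles (a) for $p=1$ and (b) for $p\le3$. The term $j=0$ of the second bound gives $T\gtrsim_PJ^{p/2}/K_0$. This settles (a) for $p\ge3$ and (b) for $p\ge5$.

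**Step 4: the critical dimensions.** Let $r=\lfloor(\log_4J)/3\rfloor$ and $m=\lceil\log_4r\rceil$. For $r<k\le2r$ and a small fixed $\delta>0$, set

$$I_k=\{j\in\mathbb N:\ \tfrac12\delta4^k\log r<j\le\delta4^k\log r\},\qquad j_k=4^{k-m}.$$

For large $J$, the windows $I_k$ are disjoint and lie below $J$, and $I_k$ lies between $j_k$ and $4^{k+m}$. Let $\mu_k$ be the probability on $I_k$ proportional to $1/K_{j+1}$. For $v\in\mathbb R^p$ with $1\le|v|<2$, define

$$
A_k(v)=\sum_{j\in I_k}\mu_k(j)\,\Lambda_j\mathbf 1\{\Lambda_j\le r^{1/4}\},\qquad\text{where }\Lambda_j=\Lambda_j(\phi+2^{-k}v).
$$

By (H2), for $\delta$ small and $J$ large, $E_\phi\Lambda_j^2\le r^{1/8}$ for $j\in I_k$, and $E_\phi(\Lambda_{j_k}-1)^2\le C/r$. The truncation thus removes a mean of at most $r^{-1/8}$. By the martingale property,

$$E_\phi\big|E[A_k(v)\mid\mathcal H_{j_k}]-1\big|\le Cr^{-1/8}.$$

The variables $A_k(v)-E[A_k(v)\mid\mathcal H_{j_k}]$ are bounded by $r^{1/4}$. They are uncorrelated when their indices differ by at least $2m$. So, for any deterministic set $\mathcal K$ of at least $r/2$ indices,

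$$
E_\phi\Big|\frac1{|\mathcal K|}\sum_{k\in\mathcal K}A_k(v)-1\Big|\le Cr^{-1/8}+Cm^{1/2}r^{-1/4}\longrightarrow0,\tag{13}
$$

uniformly in $v$ and in the allocation.

For $j\in I_k$ and $J$ large,

$$L_j\ge c(\phi)\,2^{-kp}\int_{1\le|v|<2}\Lambda_j(\phi+2^{-k}v)\,dv.$$

Integrating (13) over $v$, we conclude that with probability tending to one,

$$
\sum_{j<J}\frac{L_j}{K_{j+1}}\ge c(\phi)\,r\min_{k\in\mathcal K}b_k,\qquad b_k=2^{-kp}\sum_{j\in I_k}\frac1{K_{j+1}} .
$$

If $p=2$ and $K_j=K$, then $b_k\ge c(\log r)/K$ for all $k$. By (12), $T\gtrsim_PJr\log r/K\asymp K_J^*/K$.

If $p=4$, let $\mathcal K$ consist of the $k$ with $\sum_{j\in I_k}K_{j+1}\le2N/r$. There are at least $r/2$ of them. For these $k$, the Cauchy–Schwarz inequality gives

$$b_k\ge16^{-k}|I_k|^2\,\frac r{2N}\ge c\,\frac{r(\log r)^2}N.$$

By (12), $T\gtrsim_P(Jr\log r)^2/N\asymp N_J^*/N$. ∎

### 7.4. Proofs of Corollary 1 and Theorem 3

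*Proof of Corollary 1.* The left side equals $E_\theta|\mathbf R-1|$, where $\mathbf R$ is a product of $n$ independent copies of $R$. Since $ER=1$, we have $E(\sqrt R-1)^2=2-2E\sqrt R$. Hence

$$E_\theta(\sqrt{\mathbf R}-1)^2=2-2(E_\theta\sqrt R)^n\le n\,\mathcal E(\theta).$$

The Cauchy–Schwarz inequality and $E_\theta(\sqrt{\mathbf R}+1)^2\le4$ conclude. ∎

*Proof of Theorem 3.* Let $\mathcal B=(\nabla\psi)^{-1}(\mathcal S)$, which is compact. Let $b_i(\beta)\in[0,1]$ be the total variation distance, given the data, between the law of the S-step draw of $\phi_i$ at $\beta$ and its exact posterior at $\beta$.

The ratio $p(\phi;\beta_0)/p(\phi;\beta)$ is bounded uniformly over $\beta\in\mathcal B$. So is the ratio of the corresponding densities of $Y_{0:J}$, whatever $J$. Proposition 1 and Theorem 2(c) give

$$E_{\beta_0}b_i(\beta)\le C\,E_\beta b_i(\beta)\le C(N_J^*/N)^s .$$

A run depends on $\beta$ only through its $K_0\le N$ initial draws, and $S$ is bounded. Hence $b_i$ is $CN$-Lipschitz in $\beta$. For fixed $\beta$, the $b_i(\beta)$ are i.i.d. and $Ee^{b_i}\le e^{2Eb_i}$, so that

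$$P\Big(\sum_ib_i>2nEb_1+x\Big)\le e^{-x}.$$

Apply this on a $1/(nN)$-net of $\mathcal B$ with at most $(CnN)^q$ points. With probability at least $1-1/n$,

$$\sup_{\beta\in\mathcal B}\frac1n\sum_ib_i(\beta)\le C\epsilon .\tag{14}$$

Fix data satisfying (14). The rest is the usual argument for biased stochastic approximation (Karimi et al., 2019). For $m\le\nu$, put $g_m=\nabla\ell(\widehat\beta_{m-1})$. Fisher's identity gives

$$s_m-s_{m-1}=\alpha_m(g_m+r_m+e_m).$$

Here $r_m$ is the bias, with $|r_m|\le C\epsilon$. The noise $e_m$ is conditionally centred, with second moment at most $C/n$.

Let $\mathcal V=\ell\circ(\nabla\psi)^{-1}$. The function $\ell+\psi$ is an average of log-Laplace transforms of the bounded statistic $S$. So the first two derivatives of $\mathcal V$ are bounded on a compact convex neighbourhood of $\mathcal S$, uniformly in $n$, $J$ and the data. For $\alpha_0$ small, a step from $\mathcal S$ stays in this neighbourhood.

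Since $\nabla\mathcal V(s_{m-1})=\nabla^2\psi(\widehat\beta_{m-1})^{-1}g_m$, Taylor's formula gives, on $\{m\le\nu\}$ and for $\alpha_0$ small,

$$
E[\mathcal V(s_m)-\mathcal V(s_{m-1})\mid\mathbf y,s_{0:m-1}]\ge c\,\alpha_m|g_m|^2-C\alpha_m\epsilon^2-C\alpha_m^2/n .
$$

Sum over $m\le\min(M,\nu)$ and take expectations. The left side telescopes and is at most the oscillation of $\mathcal V$ on the neighbourhood, which is bounded. ∎
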